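# Random-Walk Bootstrapping in Policy Space: Guarantees under Closure or Coverage, and the Price of Recoverable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fern, Yoon, and Givan learn policies for planning domains without a teacher, by running approximate policy iteration (API) in policy space on problems generated by random walks. We study when this can work. We count simulator calls and assume a classification learner for a finite policy class.

Earlier polynomial guarantees for classification-based API assume both that the class is closed under policy improvement and that the training states cover a good policy. We show that in deterministic goal-based domains either condition is enough. Under closure alone, API learns to solve long random-walk problems. If the class merely contains the optimal policy with ties broken by action order, a portfolio variant of API recovers its plans wherever they are covered. With neither condition, exponentially many calls can be needed, even when that policy is a short decision list.

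We then extend the closure result to stochastic domains in which every possible transition can be repeated and undone in at most $r$ expected steps. For languages closed under a tolerant form of improvement, and allowed to grow from one iteration to the next, the cost is a polynomial of degree $O(r^2\log r)$. We show that degree $\Omega(r^2)$ is necessary.

## 1. Introduction

A policy for a planning domain can be learned from few examples if a teacher demonstrates it (Khardon, 1999). Without a teacher the learner must find its own solutions, and in a large domain undirected exploration almost never reaches a goal.

Fern, Yoon, and Givan (2006) proposed to let random walks supply the training problems. The end of a walk defines a goal for its beginning. Their system starts with short walks, improves its policy by rollout, fits a classifier to the improved trajectories, and moves on to longer walks. It learned good policies for several benchmarks, and similar curricula later solved Rubik's cube (Agostinelli, McAleer, Shmakov, & Baldi, 2019). The experiments suggested that the method succeeds when a good policy is expressible in the policy language.

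Their analysis covers a single improvement step and does not involve the random walks. Later theory does not close this gap. Polynomial bounds for classification-based methods require a class that is closed under improvement together with a training distribution that covers a good policy (Kakade & Langford, 2002; Bagnell, Kakade, Ng, & Schneider, 2003; Scherrer, 2014). For general MDPs there are exponential lower bounds when either requirement is dropped (Krishnamurthy, Li, & Sekhari, 2025; Li, 2026).

In this paper we give guarantees for the whole bootstrapping process, together with lower bounds that mark their limits.

For deterministic domains, we first show that closure is enough. The suffixes of a random walk are exactly the exercises that policy iteration needs, however large, irreversible, or slowly mixing the domain may be.

We then show that coverage is enough, with no closure, if the class contains the optimal policy with ties broken by action order. This requires a change to the algorithm. When no policy fits all the improved trajectories, we fit as many as possible, set them aside, and call the learner again. With the resulting small portfolio, errors add across iterations and do not multiply. The same method recovers any covered policy in the class whose plans are among the $R$ best, at a cost polynomial in $R$.

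Expressibility alone is not enough. We construct domains in which a short decision list is optimal, yet random-walk problems defeat every algorithm that makes polynomially many simulator calls.

In stochastic domains a walk may reach its goal by luck, so it no longer demonstrates a solution. We show that closure, in a suitable form, still suffices when each possible transition can be repeated and undone in $r$ expected steps. The exponent in the simulation cost is $r^2$, up to constants and one factor of $\log r$.

Our algorithms differ in some respects from the published system, and we do not prove that its policy language meets our hypotheses on its benchmarks. Section 2 gives the problem setup and Section 3 the algorithm. Section 4 analyzes deterministic domains and Section 5 stochastic ones. Sections 6 and 7 discuss related and future work. Proofs are in the Appendix.

## 2. Problem Setup

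A domain has a finite set $W$ of worlds, a finite ordered set $A$ of at least two actions, and an initial distribution $I$ over worlds that we can sample. A simulator returns a successor $T(w,a)$ of any world under any action. Illegal actions are treated as no-ops.

A goal $g$ is a set of worlds with a known membership test. A known map $\Gamma$ assigns to each world $w$ a goal that $w$ satisfies, such as the conjunction of its facts over selected predicates. A *state*, or *problem*, is a pair $s=(w,g)$, and it is a goal state if $w\in g$. Actions do not change $g$. The learner is given a finite class $H$ of policies.

**Random Walks.** Draw $w_0$ from $I$ and take $N$ uniformly random actions, obtaining $w_0,\dots,w_N$. For $1\le k\le N$, let $\mu_k$ be the distribution of $(w_{N-k},\Gamma(w_N))$. The random-walk problem distribution is $\mathcal{RW}_N=\mu_N$. We write $\bar\mu$ for the average of $\mu_1,\dots,\mu_N$.

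**Plans and Ranks.** Until Section 5, domains and policies are deterministic. Each action has a positive integer cost $c(a)$. A *plan* for $s$ is an action sequence that ends on first reaching a goal state. Plans for $s$ are ordered by cost and then lexicographically. The *rank* of a plan is its position in this order, and the plan of rank one is *canonical*. The *canonical optimal policy* always takes the least optimal action, and so produces canonical plans.

Let $p^\pi(s)$ be the plan that $\pi$ produces from $s$, and let $\ell^\pi(s)$ be its cost. If $\pi$ does not solve $s$, the plan is undefined and the cost is infinite. We say that $\pi$ *reproduces* $(s,p)$ if $p^\pi(s)=p$. Once the states along $p$ are recorded, this can be checked without the simulator.

**Closure.** The improved policy $\mathcal{PI}^\pi$ takes the least action minimizing $c(a)+\ell^\pi(T(s,a))$. We call $H$ *closed* if, for every $\pi\in H$, some member of $H$ agrees with $\mathcal{PI}^\pi$ at all non-goal states where this minimum is finite. In particular, $H$ is closed if the hypothesis $\mathcal{PI}^\pi\in H$ of Fern et al. (2006, Proposition 3) holds for every $\pi\in H$.

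## 3. Approximate Policy Iteration with a Portfolio

Figure 1 gives the algorithm. It maintains a *portfolio*, which is a nonempty set $L\subseteq H$. Its parameters are a number of iterations $K$, an exercise distribution $\mu^k$ for each iteration, a cost bound $h$, a width $R$, a threshold $\eta$, and a sample size $n$.

**Step 1: Rollout.** Suppose the action sequence $u$ leads from $s$ to $s'$ without meeting a goal state. Define

$$\mathrm{Ext}(u)=\{\,u\cdot a\cdot p^\rho(T(s',a)) \;:\; a\in A,\ \rho\in L\,\},$$

keeping only the plans that are defined and cost at most $h$. Rollout holds the $R$ best plans seen so far and tries to improve them at each depth in turn. It makes at most $h^2R|A||L|$ simulator calls.

**Step 2: Learning.** We assume a learner that returns a member of $H$ reproducing as many of a given collection of pairs $(s,p)$ as possible. We call it repeatedly on the pairs not yet reproduced. There are at most $Rn$ pairs, and each policy after the first removes more than $\eta n$ of them. Thus a portfolio has at most $M=1+\lfloor R/\eta\rfloor$ members.

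```
Portfolio-API
  L_0 <- {any policy in H}
  for k = 1 to K
      draw n independent exercises from mu^k
      D <- multiset of all (s,p) with s an exercise
           and p in Rollout(s, L_{k-1})
      L_k <- Learn-Portfolio(D)
  return L_K

Rollout(s, L)
  if s is a goal state, return the empty set
  P <- the R best plans in Ext(empty sequence)     // all, if fewer
  for i = 1 to h-1
      U <- length-i prefixes of the plans in P longer than i
      P <- the R best plans in the union of P and Ext(u), u in U
  return P

Learn-Portfolio(D)
  L <- empty set
  loop
      pi <- a member of H reproducing the most pairs in D
      if L is nonempty and pi reproduces at most eta*n pairs, return L
      add pi to L, and delete from D the pairs that pi reproduces
```

Figure 1: API with a portfolio. When $R=1$ and one policy fits the data in each iteration, this is the improvement loop of Fern et al. (2006).

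To see the purpose of the portfolio, suppose every policy in $H$ takes the same action at two exercises $s$ and $s'$, and that $s'$ is the more frequent. At $s$, rollout finds the optimal action. At $s'$, the optimal plan passes through unfamiliar states, so rollout recommends a different, costlier action. The best single fit follows the wrong label and loses $s$ too. A portfolio keeps a policy for each label.

## 4. Technical Analysis

Throughout this section, $0<\epsilon,\delta<1$ and

$$n=\left\lceil \frac4\eta\Big((M+1)\ln|H|+\ln\frac K\delta\Big)\right\rceil .$$

Write $Y_k(s)=\textbf{Rollout}(s,L_{k-1})$. For $\pi\in H$, define

$$B_k(\pi)=\{s : p^\pi(s)\in Y_k(s)\text{, and no member of }L_k\text{ reproduces }(s,p^\pi(s))\}.$$

These are the problems on which rollout found the plan of $\pi$ and learning then lost it.

**Lemma 1.** *With probability at least $1-\delta$, we have $\mu^k(B_k(\pi))\le2\eta$ for every iteration $k$ and every $\pi\in H$.*

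### 4.1 Closure without Coverage

**Proposition 1.** *Consider any deterministic domain for which $H$ is closed. Run **Portfolio-API** with $K=N$, $\mu^k=\mu_k$, $R=1$, $h=N\max_a c(a)$, and $\eta=\epsilon/(2N)$. Then every portfolio is a single policy. With probability at least $1-\delta$, the last policy solves a problem from $\mathcal{RW}_N$, at no more than the cost of the generating walk, with probability at least $1-\epsilon$. The number of simulator calls is*

$$O\big(N^3h^2|A|\,\epsilon^{-2}\ln(N|H|/\delta)\big).$$

The reason is that an exercise from $\mu_k$ is one action away from a problem distributed exactly as $\mu_{k-1}$. The induction is that of Bagnell et al. (2003), with the walk in the role of the policy to be matched. Only a consistent learner is needed here.

The proof also gives a statement that needs no closure. For any learner that returns one policy per iteration, the final failure probability is at most the sum, over iterations, of the probability that a fresh exercise receives a rollout plan which the new policy does not reproduce. Each term can be measured on held-out data.

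### 4.2 Coverage without Closure

Closure requires the language to express improvements of bad policies as well as good ones. The next result makes no assumption about $H$ or the exercise distribution.

Let $G_\pi$ be the set of problems on which $p^\pi$ has cost at most $h$ and rank at most $R$. The states *visited* by a plan are the non-goal states along it, including the first.

**Proposition 2.** *Consider any deterministic domain, any finite $H$, and any distribution $\mu$. Run **Portfolio-API** with $K=h$, $\mu^k=\mu$, and $\eta=\epsilon/(2h)$. With probability at least $1-\delta$, every $\pi\in H$ has a set $B_\pi$ of non-goal states with $\mu(B_\pi)\le\epsilon$ and the following property. If $s\in G_\pi$ and $p^\pi(s)$ visits no state of $B_\pi$, then a member of the final portfolio reproduces $(s,p^\pi(s))$. The run draws $hn$ exercises, and the number of further simulator calls is*

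$$O\big(R^3h^6|A|\,\epsilon^{-3}\ln(h|H|/\delta)\big).$$

Once rollout finds a plan of rank at most $R$, it never discards it. Wrong labels may dominate the data, but they cannot displace such a plan, because learning continues until no policy explains much of what remains.

We can also extract a single policy. Say that $\mu$ *covers $\pi$ on $\nu$ with constant $C$* if, for every non-goal state $x$,

$$\nu\{s\in G_\pi : p^\pi(s)\text{ visits }x\}\le C\mu(x).$$

After the run, draw $\lceil2\epsilon^{-2}\ln(2|H|/\delta)\rceil$ problems from the target distribution $\nu$. For each, record the $R$ best plans of cost at most $h$ produced by members of the portfolio. Let $\hat\pi\in H$ reproduce the most recorded pairs.

**Proposition 3.** *In the setting of Proposition 2, suppose $\mu$ covers some $\pi\in H$ on $\nu$ with constant $C$. With probability at least $1-2\delta$, the policy $\hat\pi$ solves a problem from $\nu$ with probability at least $\nu(G_\pi)-(C+1)\epsilon$. If $R=1$, it produces the canonical plan with probability at least $2\nu(G_\pi)-1-(2C+1)\epsilon$.*

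Random walks do not cover optimal plans in every domain. They do when distances are close to the smallest that the branching factor allows.

**Proposition 4.** *Let the worlds be the vertices of an undirected $d$-regular graph, $d\ge3$, with one unit-cost action for each incident edge. Let $I$ be uniform, let $\Gamma(w)=\{w\}$, and let $\nu$ be uniform on pairs of worlds. If $N\ge6h$, then $\bar\mu$ covers the canonical optimal policy on $\nu$ with constant $6N(d-1)^h/|W|$.*

For example, in Ramanujan graphs of fixed degree, all but a vanishing fraction of pairs lie within distance $\log_{d-1}|W|+3\log_{d-1}\log|W|$ (Lubetzky & Peres, 2016). This gives $C=O(\log^4|W|)$. In these domains it suffices that the canonical optimal policy be in $H$. A number of calls polynomial in $\log|W|$ and $\ln|H|$ then yields a policy that is optimal on almost all problems.

### 4.3 Lower Bounds

In general, expressing the optimal policy does not suffice. The next bound allows unlimited computation and allows search on the test problem.

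**Proposition 5.** *For each $m\ge2$ there are a class $H$ of $2^m$ decision lists, each with $O(m^2)$ rules of at most three literals, and a family of deterministic domains on $2m$ bits with $3m$ actions, such that the following hold.*

1. *In every domain the canonical optimal policy is in $H$, and it solves every problem at cost at most $3m$.*
2. *Any algorithm making at most $2^{m/2}$ simulator calls, including the execution of its answer, solves a problem from $\mathcal{RW}_{12m}$ with probability $2^{-\Omega(m)}$ in some domain of the family.*

The dependence on $R$ in Proposition 3 is also necessary. In particular, an optimal policy with arbitrary tie-breaking cannot replace the canonical one.

**Proposition 6.** *For each $m$ there are a class $H$ of $2^m$ policies, a known distribution $\mu$, and a family of deterministic, unit-cost, two-action domains with target distributions $\nu$, such that the following hold for $h=2m$ and $R=2^m$.*

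1. *In every domain some $\pi\in H$ is optimal at every state, has $\nu(G_\pi)=1$, and is covered by $\mu$ on $\nu$ with constant $4m$.*
2. *Suppose an algorithm makes at most $q\ge1$ simulator calls and draws from $\nu$, and returns a policy that does not use the simulator. In some domain of the family, its expected success probability on $\nu$ is at most $1/2+O(q/R)$.*

## 5. Bootstrapping in Stochastic Domains

We now let $T(w,a)$ be random and take all action costs to be one. A transition from $w$ to $w'$ is *possible* if some action produces it with positive probability. Let $d(w,w')$ be the least expected number of steps needed to reach $w'$ from $w$.

For a positive integer $r$, a domain has *recovery time at most $r$* if $d(w,w')\le r$ and $d(w',w)\le r$ for every possible transition. The learner knows $r$ but is not told how to recover.

For example, consider a blocks world in which each action drops its block onto the table with probability at most one half. A transition moves only one block, which can be picked up and placed again. The recovery time is therefore bounded independently of the number of blocks.

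### 5.1 Tolerant Improvement

Policies may now depend on a fresh uniform number $u\in[0,1]$ at each step. Let $\tau$ be the time at which the goal is reached. Define $V^\pi(s)=E[\gamma^\tau]$, and at non-goal states $Q^\pi(s,a)=\gamma E[V^\pi(T(s,a))]$. This is an affine rescaling of the discounted value with reward $-1$ per step. Define

$$\mathcal{PI}^\pi_\Delta(s,u)=\min\{a: Q^\pi(s,a)\ge\max_{a'}Q^\pi(s,a')-u\Delta\}.$$

A *graded language* is a sequence of finite classes $H_0,H_1,\dots$. It is *$(\gamma,\Delta)$-closed* if $\pi\in H_k$ implies $\mathcal{PI}^\pi_\Delta\in H_{k+1}$.

If every non-maximal Q-value is more than $\Delta$ below the maximum, then $\mathcal{PI}_\Delta^\pi$ is ordinary policy improvement. So the definition includes a single class whose members all satisfy the closure and Q-advantage hypotheses of Fern et al. (2006). The definition itself requires no Q-advantage.

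### 5.2 Tracking a Walk

The suffixes of a stochastic walk are not adequate exercises, because no action need lead reliably from one to the next. We use instead the states visited by a *tracker* that tries to retrace the walk. Set

$$z=\lceil16r\ln(16r)\rceil,\qquad t=2rz.$$

The tracker draws a walk $w_0,\dots,w_N$, fixes the goal $\Gamma(w_N)$, and starts again from $w_0$ with fresh randomness. It maintains a *route*, which is a list of worlds leading from its current world to $w_N$. Initially the route is the walk.

In each *attempt*, the tracker aims at the entry $z$ links ahead, or at the last entry if fewer links remain. It pursues this target for at most $t$ steps using sparse sampling (Kearns, Mansour, & Ng, 2002). On success it deletes the entries before the target. On failure it prepends its $t$ steps to the route in reverse order. It stops at the first goal state.

**Lemma 2.** *If the recovery time is at most $r$, the tracker can be implemented with $(r|A|)^{O(t)}$ simulator calls per step so that it reaches its goal in at most $\Lambda=4r(N+z)$ expected steps.*

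The lookahead does not grow with $N$. An attempt may fail with constant probability, provided that it shortens the route on average.

The tracker uses the hidden walk, so it cannot be applied to a test problem. We use it only to generate exercises. Set

$$K=\lceil4\Lambda/\epsilon\rceil,\qquad \beta=\epsilon/(4K),\qquad\gamma=1-\beta.$$

Start with any $\pi_0\in H_0$. In iteration $k=1,\dots,K$, generate each exercise by running a fresh tracker for $K-k$ steps. From these exercises, generate trajectories of $\mathcal{PI}^{\pi_{k-1}}_\Delta$ by rollout. Let $\pi_k$ be any member of $H_k$ consistent with them.

**Proposition 7.** *Suppose the domain has recovery time at most $r$, and the graded language is $(\gamma,\Delta)$-closed for the above $\gamma$ and a known $0<\Delta\le\beta^2$. With probability at least $1-\delta$, the policy $\pi_K$ solves a problem from $\mathcal{RW}_N$ within $1/\beta=O(\Lambda/\epsilon^2)$ steps with probability at least $1-2\epsilon$. The number of simulator calls is at most*

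$$(r|A|)^{O(r^2\log 2r)}\cdot\mathrm{poly}\big(N,\ 1/\epsilon,\ 1/\delta,\ 1/\Delta,\ \max_{k\le K}\ln|H_k|\big),$$

*where the degree of the last factor is an absolute constant.*

### 5.3 The Exponent Is Quadratic

Since recovery takes $r$ steps on average, one might expect lookahead of order $r$ to suffice. It does not, for any algorithm.

**Proposition 8.** *Let $b\ge k\ge200$ be integers and let $r=16k$. There is a family of domains with recovery time at most $r$, a common action set with $b\le|A|\le b^6$, and a walk length $N\le|A|$, such that the following hold.*

1. *For any $\gamma$ and $\Delta$, one graded language with $\ln|H_j|\le j|A|$ is $(\gamma,\Delta)$-closed in every domain of the family.*
2. *Any algorithm whose simulator calls and executed steps total at most $q\ge1$ solves a problem from $\mathcal{RW}_N$ with probability at most $4q\,|A|^{-r^2/1536}$ in some domain of the family.*

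In the construction, most errors can be corrected directly. A fraction of order $1/r$ grow until they call for a hidden repair procedure of length of order $r^2$. The repair adds only $O(r)$ to the expected recovery time, but a long problem is almost never solved without it.

## 6. Related Work

Khardon (1999) bounds the number of demonstrations needed to learn a policy, and we use his argument in Proposition 7. Natarajan (1989) gives sufficient conditions for learning from unsolved exercises provided by a teacher. Proposition 2 accepts an arbitrary exercise distribution, with no grading by difficulty, in which most exercises may be misleading.

Kakade and Langford (2002), Bagnell et al. (2003), Lazaric, Ghavamzadeh, and Munos (2010), and Scherrer (2014) bound the loss of policy-space methods by an improvement error multiplied by a coverage coefficient. Propositions 1 and 7 use the same backward induction. Their new content is that the domain can generate a suitable distribution itself.

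Krishnamurthy et al. (2025) show that closure and a simulator do not suffice for proper deterministic learners in general MDPs. With both a simulator and an exploratory distribution, they dispense with closure for Block MDPs under a strong coverage condition. Li (2026) gives exponential lower bounds for realizable classes when an exploratory distribution is available but a simulator is not. Propositions 2 and 3 need no latent-state structure and only one covered policy, but they do need deterministic transitions and bounded rank.

Treating reached states as goals is the basis of hindsight methods (Kaelbling, 1993; Andrychowicz et al., 2017). Ghosh et al. (2021) prove goal reaching in deterministic domains, assuming a uniformly accurate approximation of the hindsight action distribution. Kong et al. (2026) prove it for exact greedy ascent on a random-walk potential. Paster, McIlraith, and Ba (2022) explain how luck defeats outcome-conditioned imitation in stochastic domains. Rajaraman et al. (2026) prove benefits of curricula for semiautomata, where long instances decompose into short ones.

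Several of our ingredients are established ideas. Rollout over a set of policies is due to Chang, Givan, and Chong (2004). Retaining the best plan found is the fortified rollout of Bertsekas, Tsitsiklis, and Wu (1997). Returning a list when most data may be wrong comes from list-decodable learning (Balcan, Blum, & Vempala, 2008; Charikar, Steinhardt, & Valiant, 2017). Random thresholds are used for stability by Impagliazzo, Lei, Pitassi, and Sorrell (2022). The tracker follows a determinized plan, as FF-Replan does (Yoon, Fern, & Givan, 2007), and backtracks in the manner of noisy search (Feige, Raghavan, Peleg, & Upfal, 1994).

## 7. Summary and Future Work

In deterministic domains, random walks can replace a teacher when the language is closed under improvement. They can also do so when the language contains the canonical optimal policy and the walks cover its plans. Expressibility alone is insufficient. The closure result extends to recoverable noise, with an exponent that is quadratic in the recovery time up to a logarithm.

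Several questions remain. We have no analogue of Proposition 2 for stochastic domains. That proposition also needs a learner that maximizes agreement, which is computationally hard for many languages. Finally, good but suboptimal policies may have exponentially large rank and belong to no small closed class. A condition that captures such policies would bring the theory closer to the blocks-world experiments that motivated it.

## Appendix A. Omitted Proofs

Symbols introduced in a lower-bound construction are local to that proof.

**Proof of Lemma 1.** Condition on $L_{k-1}$, which fixes the function $Y_k$. For $\pi\in H$ and a nonempty $L\subseteq H$ with $|L|\le M$, define $B(\pi,L)$ like $B_k(\pi)$, with $L$ in place of $L_k$. There are at most $|H|^{M+1}$ such sets.

If one of them has measure above $2\eta$, the Chernoff bound shows that it contains at most $\eta n$ exercises with probability at most $e^{-\eta n/4}$. By the choice of $n$, with probability at least $1-\delta/K$ this happens for none of them.

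When **Learn-Portfolio** stops, the exercises in $B(\pi,L_k)$ correspond exactly to the remaining pairs that $\pi$ reproduces. There are at most $\eta n$ of these, so $\mu^k(B(\pi,L_k))\le2\eta$. A union bound over iterations completes the proof. $\square$

**Proof of Proposition 1.** Let $R=1$ and $L=\{\pi\}$. Suppose the first set $\mathrm{Ext}$ computed at $s$ is nonempty, since otherwise rollout returns nothing. We claim that after depth $i$, the plan held by rollout follows $\mathcal{PI}^\pi$ for $i+1$ steps, or until the goal, and then follows $\pi$.

For $i=0$ this is the definition of $\mathcal{PI}^\pi$. At a later depth $i$, if the plan is longer than $i$, it belongs to $\mathrm{Ext}(u)$ for its length-$i$ prefix $u$. It is therefore replaced by the best member of $\mathrm{Ext}(u)$, which takes one more step of $\mathcal{PI}^\pi$. The cost bound excludes only plans worse than the one already held. This proves the claim.

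Rollout thus returns the plan of $\mathcal{PI}^\pi$, at cost at most $\min_a[c(a)+\ell^\pi(T(s,a))]$. The corresponding minimum is finite at every state visited. By closure, one policy $\pi'\in H$ reproduces every rollout plan. The first policy chosen by **Learn-Portfolio** therefore empties $D$. By induction $L_k=\{\pi_k\}$ for all $k$. Write $\pi'_k$ for the policy $\pi'$ associated with $\pi_{k-1}$.

Draw a fresh walk and put $s_k=(w_{N-k},\Gamma(w_N))$. Let $E_k$ be the event that $\ell^{\pi_k}(s_k)$ is at most the cost of the last $k$ actions. This event holds whenever $s_k$ is a goal state, and in particular for $k=0$.

Suppose $E_{k-1}$ holds and $s_k$ is not a goal state. The walk's action leads from $s_k$ to $s_{k-1}$. Hence $Y_k(s_k)$ consists of the plan of $\pi'_k$, and this plan costs no more than the last $k$ actions. So $E_k$ holds unless $s_k\in B_k(\pi'_k)$. Since $s_k$ has distribution $\mu_k$, Lemma 1 gives $\Pr(\text{not }E_N)\le2\eta N=\epsilon$.

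There are $Nn$ exercises, and each takes $O(h^2|A|)$ calls to draw and label. $\square$

**Proof of Proposition 2.** Put $B_\pi=\bigcup_{k\le h}B_k(\pi)$. It contains no goal state, and by Lemma 1 its measure is at most $2\eta h=\epsilon$. Call $s$ *clear* if $s\in G_\pi$ and $p^\pi(s)$ visits no state of $B_\pi$.

We show by induction on $k$ that if $s$ is clear and $p^\pi(s)$ has at most $k$ actions, then a member of $L_k$ reproduces it. This is immediate for goal states, which covers $k=0$.

Otherwise write $p^\pi(s)=a\cdot p'$ and $s'=T(s,a)$. Prefixing $a$ maps the plans for $s'$ that precede $p'$ injectively to plans for $s$ that precede $a\cdot p'$. So $p'$ has rank at most $R$, and $s'$ is clear. By induction, a member of $L_{k-1}$ reproduces $(s',p')$.

It follows that $p^\pi(s)$ is among the first candidates considered by $\textbf{Rollout}(s,L_{k-1})$. A plan of rank at most $R$ is among the $R$ best of any set of plans that contains it. Hence $p^\pi(s)\in Y_k(s)$. Since $s\notin B_k(\pi)$, a member of $L_k$ reproduces it.

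A plan of cost at most $h$ has at most $h$ actions, so $k=h$ gives the result. Rollout makes at most $hn\cdot h^2R|A|M$ calls in total, where $M=O(Rh/\epsilon)$ and $n=O(Rh^2\epsilon^{-2}\ln(h|H|/\delta))$. $\square$

**Proof of Proposition 3.** Sum the coverage inequality over $x\in B_\pi$. This shows that the clear problems have $\nu$-measure at least $\nu(G_\pi)-C\epsilon$. On each of them, $p^\pi$ is among the plans that would be recorded.

For $\rho\in H$, let $f(\rho)$ be the probability under $\nu$ that $p^\rho$ would be recorded. By Hoeffding's inequality, with probability at least $1-\delta$ all the empirical values of $f$ are accurate to $\epsilon/2$. Then $f(\hat\pi)\ge\nu(G_\pi)-(C+1)\epsilon$, which is the first claim.

If $R=1$, the single recorded plan is canonical on every clear problem. Intersecting this event with the event that $\hat\pi$ reproduces the recorded plan gives the second claim. $\square$

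**Proof of Proposition 4.** Let worlds $x$ and $g$ be at distance $j$, where $1\le j\le h$. Other non-goal states are not visited by the plans in question.

Lift a walk from $x$ to the $d$-regular tree. Its distance from the root has drift at least $1/3$, so it first reaches distance $j$ in at most $3j$ expected steps. By Markov's inequality it does so within $N$ steps with probability at least $1/2$. The point reached is uniform among $d(d-1)^{j-1}$ vertices, independently of the time, and at least one of these vertices projects to $g$. Since the uniform distribution is stationary,

$$\bar\mu(x,g)\ge\frac{1}{2N|W|\,d(d-1)^{j-1}}.$$

Now consider a canonical plan to $g$ that has length at most $h$ and visits $x$. Its part before $x$, reversed, is a non-backtracking path of length at most $h-j$. This path does not begin with the edge by which the canonical policy leaves $x$. So there are at most $\sum_{i=0}^{h-j}(d-1)^i\le2(d-1)^{h-j}$ possible starting worlds, each giving a problem of probability $|W|^{-2}$. The coverage ratio is at most $4Nd(d-1)^{h-1}/|W|\le6N(d-1)^h/|W|$. $\square$

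**Proof of Proposition 5.** A world is a pair $(x,y)\in\{0,1\}^m\times\{0,1\}^m$. The distribution $I$ is uniform, and a goal specifies one world $(x^g,y^g)$. A domain is given by $\theta\in\{0,1\}^m$ and functions $\sigma_1,\dots,\sigma_m$ from $\{0,1\}^m$ to itself. For each $i\le m$ there are three actions, ordered by $i$ within each type.

- $\mathbf{dial}_i$ flips $y_i$, at cost one.
- $\mathbf{set}_i$ flips $x_i$ if $y=\theta$ and otherwise does nothing, at cost one.
- $\mathbf{scramble}_i$ replaces $x$ by $\sigma_i(x)$, at cost $3m+1$.

Every problem can be solved at cost at most $3m$, so optimal plans never scramble. If $x\ne x^g$, the canonical policy moves $y$ to $\theta$ and then corrects $x$. Once $x=x^g$, it moves $y$ to $y^g$. It always uses the least relevant index, and it depends only on $\theta$. As a decision list it has three groups of rules:

- $x_j\ne x_j^g\wedge y_i\ne\theta_i\Rightarrow\mathbf{dial}_i$, ordered by $i$;
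- $x_j\ne x^g_j\Rightarrow\mathbf{set}_j$, ordered by $j$;
- $y_i\ne y^g_i\Rightarrow\mathbf{dial}_i$, ordered by $i$.

Splitting each comparison with the goal into two cases gives part 1.

For part 2, choose $\theta$ and the $\sigma_i$ uniformly and independently. Let $N=12m$ and $q=2^{m/2}$. Replace the domain by one in which **set** never works. In that experiment $\theta$ is independent of everything else. The two experiments agree until the test walk or a simulator call acts at a world with $y=\theta$, which has probability at most $(q+N)2^{-m}$.

The test walk contains $J$ scrambles, where $J$ is binomial with mean $4m$. Except with probability $e^{-m/2}$, we have $J>2m$. Condition on such a $J$ and on the $y$-coordinates. Let $u_1,\dots,u_J$ be the scramble indices and $x_0,\dots,x_J$ the successive values of $x$.

Let $x^*$ be uniform and independent. Obtain $\sigma'$ from $\sigma$ by setting $\sigma'_{u_J}(x_{J-1})=x^*$. The values $x_0,\dots,x_{J-1}$ are distinct except with probability $N^22^{-m}$. When they are distinct, the altered entry was not used earlier in the walk. On that event, $(\sigma',x_0,x^*)$ has the same distribution as $(\sigma,x_0,x_J)$. It therefore suffices to study the run with simulator $\sigma'$ and target $x^*$.

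Compare it with the run that has simulator $\sigma$ and target $x^*$. The latter succeeds only if $x^*=x_0$ or a newly inspected entry of $\sigma$ equals $x^*$. This has probability at most $(q+1)2^{-m}$. Let $X$ be the set of at most $q$ values of $x$ that the latter run queries. The two runs agree unless $x_{J-1}\in X$.

Given $\sigma$ and $x_0$, the set $X$ is independent of the indices $u_i$. Put $f(x)=\Pr(x_{J-1}=x\mid\sigma,x_0)$. The Cauchy–Schwarz and Jensen inequalities give

$$\Pr(x_{J-1}\in X)\le\Big(q\,E\sum_xf(x)^2\Big)^{1/2}.$$

The expectation is the probability that two independent index sequences of length $J-1$ lead from $x_0$ to the same value. The sequences are equal with probability $m^{-(J-1)}$. If they differ, reveal $\sigma$ along both. Their endpoints differ unless a newly revealed value repeats an earlier one, which has probability at most $(2J)^22^{-m}$. So the expectation is at most $5N^22^{-m}$.

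Every term above is $2^{-\Omega(m)}$. This bounds the average success probability over the family, and hence the success probability in some member. $\square$

**Proof of Proposition 6.** A domain is given by $\theta\in\{0,1\}^m$ and a function $\phi:\{0,1\}^{2m}\times\{0,1\}^m\to\{0,1\}$. The actions are $0$ and $1$.

A first-phase state is $(i,x,y,v)$, with $0\le i<m$, a context $x\in\{0,1\}^{2m}$, a register $y\in\{0,1\}^m$, and a bit $v$. An action is added modulo two to bit $i+1$ of $y$, and $i$ is incremented. After the last such action, let $y'$ be the register. The state becomes $(\text{open},\text{empty string})$ if $v=\phi(x,y')$, and $(\text{shut},\text{empty string})$ otherwise.

In the second phase each action is appended to the string. The goal states are $(\text{open},0^m)$ and $(\text{shut},\theta)$, which we merge into one goal world. All other strings of length $m$ lead to one dead end.

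The policy $\pi_\theta$ plays the bits of $\theta$ in the first phase and in shut states, and plays $0$ in open states. Let $H$ consist of these $2^m$ policies. All plans for a state have equal length and $\pi_\theta$ solves every solvable state, so it is optimal. A state with $i=0$ has exactly $2^m$ plans.

Let $\nu$ be the distribution of $(0,x,y,\phi(x,y\oplus\theta))$ for uniform $x$ and $y$. Let $\mu$ spread half its mass uniformly over first-phase states and half over the states $(\text{open},0^j)$ with $j<m$. Under $\nu$, the policy $\pi_\theta$ visits any given first-phase state with probability at most $2^{-3m}$, and that state has $\mu$-mass $2^{-3m}/(4m)$. In the second phase it visits only states of $\mu$-mass $1/(2m)$. This proves part 1.

For part 2, choose $\theta$ and $\phi$ uniformly, and assume $q\le2^m$. Draw $q$ training problems and the test problem in advance. Consider an ideal experiment in which their bits $v_j$ are independent fair coins and no shut state leads to the goal. There, $\theta$ is independent of everything observed.

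The contexts $x_j$ are distinct except with probability $(q+1)^22^{-2m}$. When they are distinct, we obtain the real experiment by overwriting each $\phi(x_j,y_j\oplus\theta)$ with $v_j$ and letting the shut string $\theta$ succeed. The experiments agree until an overwritten entry is evaluated or that string is completed. Each evaluation or completion does this for at most one value of $\theta$. Including the test run, the probability is at most $(q+2)2^{-m}$.

In the ideal experiment, the test context appears in a training call with probability at most $q2^{-2m}$. If it does not appear, the test run reaches an open state with probability exactly $1/2$. Adding these terms proves part 2. $\square$

**Proof of Lemma 2.** Concatenating controllers shows that $d$ satisfies the triangle inequality. Consecutive entries of the route are always joined by a possible transition in one direction or the other. So the target $y$ of an attempt that starts at $x$ has $d(x,y)\le rz=t/2$.

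Let $X_i$ be the trajectory of a policy minimizing the expected time to $y$, and let $\tau$ be its arrival time. By the Bellman equation,

$$d(X_{i\wedge\tau},y)+(i\wedge\tau)$$

is a martingale. Each transition can be both repeated and undone, so it changes $d(\cdot,y)$ by at most $r$. The increments are therefore at most $r+1\le2r$ in absolute value. If $\tau>t$, the martingale has increased by at least $t/2$ at time $t$. Azuma's inequality gives

$$\Pr(\tau>t)\le\exp\Big(-\frac{t}{32r^2}\Big)\le\frac1{16r}.$$

Sparse sampling comes within $1/(16r)$ of the optimal probability of arriving in $t$ steps. To verify this, at each step build a lookahead tree to the remaining depth, with $v\ge2$ samples per action. By Hoeffding's inequality, except with probability $4(|A|v)^te^{-2v\lambda^2}$, every sample average of true optimal values in the tree is accurate to $\lambda$. The backed-up values are then accurate to $t\lambda$, and the chosen action loses at most $2t\lambda$. The total loss is at most

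$$2t^2\lambda+4t(|A|v)^te^{-2v\lambda^2}.$$

Take $\lambda=1/(64rt^2)$. A width $v$ polynomial in $r$, $t$, and $\ln|A|$ makes the total at most $1/(16r)$. The tree has size $(r|A|)^{O(t)}$.

Each attempt therefore fails with conditional probability at most $1/(8r)$. Ignore early arrival at a goal state, which can only shorten the run. Let $Z$ be the number of links in the route, and let the final success subtract a full $z$. Then $Z$ starts at $N$ and always exceeds $-z$. Its expected change in an attempt is at most

$$-z\Big(1-\frac1{8r}\Big)+\frac{t}{8r}\le-\frac z2 .$$

By optional stopping, the expected number of attempts is at most $2(N+z)/z$. Each takes at most $t=2rz$ steps. $\square$

**Proof of Proposition 7.** Define $\mathcal TV(s)=\max_a\gamma E[V(T(s,a))]$ at non-goal states and $\mathcal TV(s)=1$ at goal states.

*Improvement.* Let $\pi'=\mathcal{PI}^\pi_\Delta$ and $e=\max_s(\mathcal TV^\pi-V^{\pi'})(s)$. Goal states show that $e\ge0$. Since $V^\pi\le\mathcal TV^\pi$, we have $V^{\pi'}\ge V^\pi-e$. At a non-goal state $s$ whose successor under $\pi'$ is $s'$,

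$$V^{\pi'}(s)=\gamma E[V^{\pi'}(s')]\ge\gamma E[V^\pi(s')]-\gamma e\ge\mathcal TV^\pi(s)-\Delta-\gamma e .$$

Hence $e\le\Delta/\beta\le\beta$, that is,

$$V^{\pi'}\ge\mathcal TV^\pi-\beta. \tag{1}$$

*Learning.* First suppose that rollout has exact Q-values. In iteration $k$, generate $n_k=\lceil(2/\beta)\ln(2K|H_k|/\delta)\rceil$ trajectories of $\pi'_k=\mathcal{PI}_\Delta^{\pi_{k-1}}$. Run each for $h=\lceil\beta^{-1}\ln(2/\beta)\rceil$ steps or until the goal, recording the states, the numbers $u$, and the actions. A consistent policy exists by closure.

A policy that disagrees with a fresh trajectory with probability above $\beta/2$ is consistent with probability at most $e^{-n_k\beta/2}$. So with probability at least $1-\delta/2$, every $\pi_k$ has disagreement probability at most $\beta/2$. Couple $\pi_k$ and $\pi'_k$ through the same random numbers and transitions. Averaging over the exercise distribution of iteration $k$ gives

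$$E[V^{\pi_k}]\ge E[V^{\pi'_k}]-\beta/2-\gamma^h\ge E[V^{\pi'_k}]-\beta. \tag{2}$$

*Estimation.* The training trajectories contain at most $F=h\sum_kn_k$ decisions. Estimate each Q-value to accuracy $\xi=\delta\Delta/(16F|A|)$, with failure probability $\delta/(4F|A|)$. Truncated rollouts of $\pi_{k-1}$ achieve this with polynomially many calls.

With accurate estimates, a decision differs from the exact one only if $u\Delta$ lies within $2\xi$ of one of the $|A|$ true gaps $\max_{a'}Q(s,a')-Q(s,a)$. Since $u$ is fresh, this has probability at most $4\xi|A|/\Delta=\delta/(4F)$. Thus the whole run agrees with the exact run except with probability $\delta/2$.

*Induction.* Let $s_i$ be the state of a fresh tracker at time $i$, held fixed once it is a goal state. Put $J_k=E[V^{\pi_k}(s_{K-k})]$. By Lemma 2 and Markov's inequality, $J_0\ge1-\Lambda/K\ge1-\epsilon/4$.

The walk and the goal are fixed before the tracker moves. Given its history and its action $a$ at a non-goal state $s_i$, the next state is therefore a fresh draw of $T(s_i,a)$. So $E[\mathcal TV(s_i)]\ge\gamma E[V(s_{i+1})]$ for every $V$ with values in $[0,1]$. Combining this with (1) and (2),

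$$J_k\ge\gamma J_{k-1}-2\beta\ge J_{k-1}-3\beta .$$

Hence $J_K\ge1-\epsilon/4-3K\beta=1-\epsilon$.

The state $s_0$ has distribution $\mathcal{RW}_N$, and $\tau>1/\beta$ implies $\gamma^\tau<1/2$. So $\pi_K$ takes more than $1/\beta$ steps with probability at most $2\epsilon$. Each exercise requires at most $K$ tracker steps, which with Lemma 2 gives the stated number of calls. $\square$

**Proof of Proposition 8.** Put $m=k^2$ and $n=k^4b$. A world is a pair $(x,y)\in\{0,1\}^n\times\{1,\dots,b\}^m$. The distribution $I$ is uniform and a goal specifies one world. There is one domain for each $\theta\in\{1,\dots,b\}^m$, with the following actions.

- $\mathbf{dial}_{i,v}$ sets $y_i$ to $v$.
- $\mathbf{toggle}_i$ flips $x_i$ if $y=\theta$. Otherwise it flips $x_i$ with probability $1/2-1/k$, and flips a uniformly random bit of $x$ with the remaining probability.

Thus $|A|=n+mb\le b^6$.

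*Recovery time.* A dial transition, or a flip made at $y=\theta$, can be repeated or undone in at most one step. It remains to flip one specified bit when $y\ne\theta$. Let $D$ be the number of wrong bits, initially one. Toggle a wrong bit until $D$ reaches $0$ or $k$. At each step $D$ moves by one, and it decreases with probability

$$p=\tfrac12-\tfrac1k+\big(\tfrac12+\tfrac1k\big)\tfrac Dn\in\big[\tfrac12-\tfrac1k,\ \tfrac12\big].$$

With $\lambda=(k-2)/(k+2)\le e^{-4/k}$, the process $\lambda^D$ is a submartingale. So the probability $P$ of reaching $k$ satisfies

$$P\le\frac{1-\lambda}{1-\lambda^k}\le\frac5k .$$

Since $p\le1/2$, the process $D^2$ minus the elapsed time is also a submartingale. The expected duration is therefore at most $k^2P\le5k$.

If $D$ reaches $k$, dial $\theta$, correct the $k$ bits, and restore $y$. This takes at most $2m+k$ steps. The total expectation is at most $5k+(5/k)(2k^2+k)\le16k=r$.

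*The language.* Let $H_0$ contain one fixed policy. Let $H_{j+1}$ contain the tolerant improvement of each member of $H_j$ in each domain of the family. This language is closed in every domain, and $\ln|H_j|\le jm\ln b\le j|A|$.

*The problems.* Put $D^*=k^3b$ and $N=2D^*$. A uniformly random toggle flips a uniformly random bit, whether or not $y=\theta$. So $\mathcal{RW}_N$ does not depend on $\theta$.

Call a step of the walk *wasted* if it is a dial or flips a bit that was flipped before. Each step is wasted with conditional probability at most $(mb+N)/n\le3/k$. The start and goal differ in at least $D^*$ bits of $x$ unless more than $N/4$ steps are wasted. That event has probability at most

$$2^N(3/k)^{N/4}=(48/k)^{N/4}\le e^{-k^2b}\le b^{-m}.$$

*The bound.* Choose $\theta$ uniformly. Compare with the domain in which toggles are always noisy. The two experiments agree until a simulator call or an executed step is made at $y=\theta$. This has probability at most $qb^{-m}$.

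In the always-noisy domain, let $D$ count the bits of $x$ that differ from the goal during execution. While $1\le D\le D^*=n/k$, any toggle decreases $D$ with probability at most

$$\tfrac12-\tfrac1k+\big(\tfrac12+\tfrac1k\big)\tfrac1k\le\tfrac12-\tfrac1{4k}.$$

Put $\rho=(2k-1)/(2k+1)\le e^{-1/k}$ and $\Phi=\rho^{\min(D,D^*)}$. Dials do not change $\Phi$. Under a toggle, its expected change is at most zero if $1\le D<D^*$, at most $\rho^{D^*}$ if $D=D^*$, and zero if $D>D^*$.

Since $\Phi=1$ when $D=0$, the probability of reaching $D=0$ within $q$ steps from $D\ge D^*$ is at most $(q+1)\rho^{D^*}\le(q+1)b^{-m}$.

The average success probability over $\theta$ is therefore at most $(2q+2)b^{-m}\le4qb^{-m}$. Finally, $b^m\ge|A|^{k^2/6}=|A|^{r^2/1536}$. $\square$
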